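\documentclass[final,a4paper,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\adj}{\operatorname{adj}}

\title{Expanding two-parameter determinants in nearly matrix multiplication time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eliminating one equation of a two-parameter eigenvalue problem produces the algebraic functions defined by $\det(B_1+\lambda B_2+\mu B_3)=0$. We show that this polynomial can be computed exactly with $\Ot(n^\omega)$ operations, where $n$ is the matrix size and $\omega>2$ is any feasible exponent of matrix multiplication. The algorithm is Monte Carlo for arbitrary matrices over a field of characteristic zero. It is deterministic if $B_3$ is invertible and a value of $\lambda$ with simple eigenvalues $\mu$ is known. The method gives the characteristic polynomial of a matrix over any commutative ring with $O(n^\omega)$ operations and no divisions. It also gives Monte Carlo algorithms for the characteristic polynomial of a univariate polynomial matrix or an integer matrix at the cost of one matrix product, up to logarithmic factors. These bounds improve those of Kaltofen and Villard. Finally, we solve a linear system with a generic three-parameter operator determinant, of order $n^3$, with $\Ot(n^{\omega+1})$ operations. All results concern exact arithmetic.
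\end{abstract}

\section{Introduction}\label{sec:intro}
Our starting point is the \emph{two-parameter eigenvalue problem}, which asks for scalars $\lambda,\mu$ and nonzero vectors $x,y$ with
\begin{subequations}\label{eq:2ep}
\begin{align}
(A_1+\lambda A_2+\mu A_3)x&=0,\label{eq:2epa}\\
(B_1+\lambda B_2+\mu B_3)y&=0.\label{eq:2epb}
\end{align}
\end{subequations}
Ringh and Jarlebring \cite{RJ} \emph{nonlinearize} this problem. They solve \eqref{eq:2epb} for $\mu=g_i(\lambda)$ and substitute the result in \eqref{eq:2epa}. If the $B$-matrices have order $n$, there are up to $n$ functions $g_i$, and they are the roots of
\begin{equation}\label{eq:det}
\det(B_1+\lambda B_2+\mu B_3).
\end{equation}
In \cite{RJ} they are kept implicit. Each value of $\lambda$ requires an eigenvalue computation, and each derivative of each branch requires a linear solve. We ask what it costs to carry out the elimination completely, that is, to find all coefficients of \eqref{eq:det}. Interpolation uses $n+1$ values of $\lambda$. We show that, up to logarithmic factors, the whole polynomial costs no more than one product of $n\times n$ matrices.

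The idea is as follows. Write the pencil as $\mu I-H(\lambda)$ and consider the \emph{moments}
\[
S_j(\lambda)=X^TH(\lambda)^jY,
\]
where $X$ and $Y$ are constant blocks with $m$ columns. For suitable blocks, the first $2n/m$ moments determine a linear recurrence, and hence all later moments. The coefficients of the recurrence are rational functions of high degree in $\lambda$. The next $2n/m$ moments, however, are polynomials of degree $O(n/m)$. We can therefore obtain them \emph{exactly} from a recurrence that is only known to order $O(n/m)$ in $\lambda$. With twice as many moments, we can discard half of the columns of $X$ and $Y$ and repeat. A step costs about $m^\omega(n/m)^2$ operations, so the costs decrease geometrically from $m=n$ to $m=1$. The last recurrence is the determinant. We call this procedure \emph{block halving}.

The contributions are the following.
\begin{itemize}
\item The characteristic polynomial, determinant and adjugate of a matrix over any commutative ring can be computed with $O(n^\omega)$ additions, subtractions and multiplications (Section~\ref{sec:halving}).
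\item The characteristic polynomial of any matrix of degree $d$ over $K[\lambda]$ can be computed with $\Ot(n^\omega d)$ field operations, and that of any integer matrix with $d$-bit entries with $\Ot(n^\omega d)$ bit operations. In particular, \eqref{eq:det} costs $\Ot(n^\omega)$. These algorithms are Monte Carlo. The field $K$ has characteristic zero or is finite, and in characteristic $p$ a $p$th root counts as an operation (Section~\ref{sec:general}).
\item If $B_3$ is invertible and the eigenvalues at a shift are simple and given, then $q$ Taylor coefficients of all the $g_i$ cost $\Ot(n^\omega+nq)$ operations (Section~\ref{sec:der}).
\item A linear system with a generic three-parameter operator determinant can be solved with $\Ot(n^{\omega+1})$ operations. For any fixed number $k$ of parameters, and a nonsingular problem with distinct eigenvalues, a solve costs $O(n^{k+\omega-2})$ after precomputation (Section~\ref{sec:delta}).
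\end{itemize}

The relevant results on determinants can be summarized as follows. Over a field, with divisions, the characteristic polynomial of a constant matrix costs $O(n^\omega)$ operations \cite{NP}; see also \cite{KG}. Storjohann \cite{St03,St05} reached the exponent $\omega$ for determinants of univariate polynomial matrices and of integer matrices. For the characteristic polynomials of such matrices, and for division-free determinants, the best bounds known to us are those of Kaltofen and Villard \cite{KV}, which improve on \cite{Str,Ka}. Their exponent is $3.2$ with classical matrix multiplication and $2.698$ with $\omega=2.376$. It decreases with faster multiplication, but exceeds $\omega$ whenever $\omega>2$.

We take several ingredients from this literature. Recurrences for block moments are due to Coppersmith \cite{Co} and are the basis of \cite{KV}. Divisions are avoided by Strassen's power series technique \cite{Str}, and the low degree of the moments in its parameter was exploited by Kaltofen \cite{Ka}. Halving one size while doubling another occurs, for instance, in \cite{KG,GJV,St03,KL}. The algorithm of \cite{KV} uses one block size and computes the moments from $H$ by baby steps and giant steps. The new step here is to compute moments from moments, through a recurrence of low precision, at every block size.

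For multiparameter problems we refer to Atkinson \cite{At}, and to \cite{RDYL,GT} for recent numerical methods. A $k$-parameter problem consists of the equations
\begin{equation}\label{eq:mep}
W_i(z)x_i=0,\qquad W_i(z)=A_{i0}+z_1A_{i1}+\dots+z_kA_{ik},\qquad i=1,\dots,k,
\end{equation}
with $n\times n$ matrices $A_{ij}$. Its \emph{operator determinant} $\Delta_0$ is the determinant of the array $(A_{ij})_{i,j=1}^k$, expanded with Kronecker products in the order of the rows. Replacing column $j$ by $(-A_{i0})_i$ gives $\Delta_j$. A solution satisfies $\Delta_j\mathbf{x}=z_j\Delta_0\mathbf{x}$ with $\mathbf{x}=x_1\otimes\dots\otimes x_k$. Multiplying a vector by $\Delta_j$ costs $O(n^{k+\omega-2})$ operations. For $k=2$, a linear system with $\Delta_j$ is a Sylvester equation, which leads to fast Arnoldi methods \cite{MP}. The lack of a counterpart for $k\ge3$ is identified as an inherent difficulty in \cite{HMMP}. Our bounds for a solve match the cost of the multiplication, up to logarithmic factors.

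Throughout, $k\ge2$ is fixed. The number $\omega\in(2,3]$ is such that $m\times m$ matrices can be multiplied by bilinear algorithms with $O(m^\omega)$ operations over the coefficient ring. The symbol $\Ot$ hides logarithmic factors. A \emph{Monte Carlo} algorithm is randomized and may fail with an arbitrarily small fixed probability.

Let $\MM(s)=s\log_2(2s)\log_2\log_2(4s)$. Polynomials of degree $s$ over any commutative ring can be multiplied with $O(\MM(s))$ operations and no divisions \cite{CK}. Consider $m\times m$ matrices of degree $O(a)$ in $t$ and total degree $O(b)$ in $k-1$ further variables. By Kronecker substitution, their product costs
\begin{equation}\label{eq:cost}
O\bigl(m^\omega\,\MM(ab^{k-1})\bigr).
\end{equation}
By Newton's iteration, the same bound holds for the truncated inverse of a matrix that equals $I$ at $t=0$. We use standard fast polynomial and integer arithmetic as in \cite{vzGG}.

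\section{Block halving}\label{sec:halving}

\subsection{Moments and recurrences}\label{sec:moments}
Let $R$ be a commutative ring, let $\lambda=(\lambda_1,\dots,\lambda_{k-1})$, and let $\fa$ be the ideal generated by these variables. Let $H\in R[\lambda]^{n\times n}$ have total degree at most $d$, where $d\ge1$. We number the unit vectors $e_0,\dots,e_{n-1}$ and assume that $H(0)$ is a \emph{companion matrix}:
\begin{equation}\label{eq:comp}
H(0)e_i=e_{i+1},\qquad 0\le i<n-1.
\end{equation}
We may also assume that $n$ is a power of two. Otherwise, replace $H$ by
\begin{equation}\label{eq:pad}
\begin{bmatrix}Z_0&0\\ E&H\end{bmatrix},
\end{equation}
where $Z_0$ is a downshift matrix of order less than $n$, and the only nonzero entry of $E$ is a one in its upper right corner. This preserves \eqref{eq:comp} and $\det(I-tH)$.

For $\delta=1,2,4,\dots,n$, set $m=n/\delta$ and
\[
X_\delta=[e_{\delta-1},e_{2\delta-1},\dots,e_{n-1}],\qquad
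Y_\delta=[e_0,e_\delta,\dots,e_{n-\delta}].
\]
The moments at level $\delta$ are the $m\times m$ matrices $S_j=X_\delta^TH^jY_\delta$, and we write $S(t)=\sum_jS_jt^j$. Note that $S_j$ has degree at most $jd$ in $\lambda$. Note also that the moments at level $2\delta$ are submatrices of those at level $\delta$.

\begin{lemma}[Recurrence]\label{lem:rec}
The block Toeplitz matrix $T=(S_{\delta-1+a-b})_{a,b=0}^{\delta-1}$ is block unit lower triangular at $\lambda=0$, and hence invertible over $R[[\lambda]]$. Define
\begin{equation}\label{eq:P}
[P_0,\dots,P_{\delta-1}]=[S_{2\delta-1},\dots,S_\delta]\,T^{-1},\qquad
D_\delta(t)=I-\sum_{a<\delta}P_at^{\delta-a}.
\end{equation}
Then $D_\delta(t)X_\delta^T(I-tH)^{-1}$ is a polynomial in $t$ of degree less than $\delta$. Moreover, $D_1(t)=I-tH$ and $D_n(t)=\det(I-tH)$.
\end{lemma}
\begin{proof}
Write $X=X_\delta$ and $Y=Y_\delta$. By \eqref{eq:comp}, $H(0)^je_{b\delta}=e_{b\delta+j}$ for $j<\delta$. Thus $S_j(0)=0$ for $j<\delta-1$ and $S_{\delta-1}(0)=I$, which is the first claim. We have $T=\mathcal{O}\mathcal{K}$ with the square matrices
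\[
\mathcal{O}=\begin{bmatrix}X^T\\ \vdots\\ X^TH^{\delta-1}\end{bmatrix},\qquad
\mathcal{K}=[H^{\delta-1}Y,\dots,HY,Y].
\]
Both are therefore invertible over $R[[\lambda]]$. Since $[S_{2\delta-1},\dots,S_\delta]=X^TH^\delta\mathcal{K}$, the $P_a$ are the unique solution of
\begin{equation}\label{eq:rel}
X^TH^\delta=\sum_{a<\delta}P_aX^TH^a.
\end{equation}
For $j\ge\delta$, multiply \eqref{eq:rel} from the right by $H^{j-\delta}$. This shows that the coefficient of $t^j$ in $D_\delta X^T(I-tH)^{-1}$ vanishes. For $\delta=1$ we have $X=I$ and $P_0=H$. For $\delta=n$ the $P_a$ are scalars, and the Cayley--Hamilton theorem provides a solution of \eqref{eq:rel}. Uniqueness gives $D_n=\det(I-tH)$.
\end{proof}

\subsection{Computing the recurrence}
The system in \eqref{eq:P} has order $n$, but it can be solved with a few products of $m\times m$ polynomial matrices. The technique is known. It combines an inversion formula of Gohberg--Semencul type with Newton's iteration for structured matrices; see \cite{Pan}. We give the proof to make clear that no division occurs.

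\begin{lemma}[Truncated recurrence]\label{lem:toep}
Given $S_0,\dots,S_{2\delta-1}$, the matrix $D_\delta$ can be computed modulo $\fa^q$ with $O(m^\omega\MM(\delta q^{k-1}))$ operations and no divisions.
\end{lemma}
\begin{proof}
Let $Z$ be the block downshift and let $E_0,\dots,E_{\delta-1}$ be the block columns of the identity. The matrix $ZT-TZ$ vanishes outside its first block row and last block column. Hence $ZT-TZ=UV$, where $U$ is $n\times2m$, $V$ is $2m\times n$, and both can be read off from $T$. The inverse $W=T^{-1}$ satisfies $WZ-ZW=(WU)(VW)$. Multiplying by $E_b$ and using induction on $b$ gives
\[
WE_b=Z^b(WE_0)+\sum_{c<b}Z^c(WU)(VW)E_{b-1-c}.
\]
Thus
\begin{equation}\label{eq:GS}
W=L_0+L_1L_2,
\end{equation}
where $L_0$, $L_1$ and $L_2$ are block Toeplitz matrices whose nonzero blocks are blocks of $WE_0$, $WU$ and $VW$, respectively. We call these last three matrices the generators. A product of a block Toeplitz matrix with a block row or block column is a product of polynomial matrices of size $O(m)$ and degree $O(\delta)$.

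Since $T(0)$ is block unit lower triangular and block Toeplitz, its inverse is given by the series $(I+S_\delta(0)t+S_{\delta+1}(0)t^2+\cdots)^{-1}$ modulo $t^\delta$. This yields the generators modulo $\fa$.

Suppose that the generators are known modulo $\fa^r$. Inserting them in \eqref{eq:GS} defines a matrix $\widetilde W\equiv W\pmod{\fa^r}$, and
\[
W-(2\widetilde W-\widetilde WT\widetilde W)=(W-\widetilde W)T(W-\widetilde W)\equiv0\pmod{\fa^{2r}}.
\]
Apply $2\widetilde W-\widetilde WT\widetilde W$, in factored form, to $E_0$ and $U$, and from the right to $V$. This gives the generators modulo $\fa^{2r}$ at cost $O(m^\omega\MM(\delta r^{k-1}))$, by \eqref{eq:cost}. These costs grow at least geometrically as $r$ doubles, so the last one dominates. One more application of \eqref{eq:GS} evaluates \eqref{eq:P}.
\end{proof}

\subsection{The algorithm and its cost}
By Lemma~\ref{lem:rec}, the product $D_\delta S$ has degree less than $\delta$ in $t$. Therefore
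\begin{equation}\label{eq:extend}
S=D_\delta^{-1}\cdot\bigl(D_\delta S\bmod t^\delta\bigr).
\end{equation}
Repeated use of this identity is Algorithm~\ref{alg:halving}.

\begin{algorithm}
\caption{Block halving\label{alg:halving}}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$H(\lambda)$ of degree at most $d$ satisfying \eqref{eq:comp}, with $n$ a power of two}
\Output{$\det(I-tH(\lambda))$}
\BlankLine
\nl Set $S_0=I$ and $S_1=H$\\
\nl \For{$\delta=1,2,4,\dots,n$}{
\nl Compute $D_\delta$ modulo $\fa^{4\delta d}$ from $S_0,\dots,S_{2\delta-1}$ by Lemma~\ref{lem:toep}\\
\nl If $\delta=n$, return $D_n$\\
\nl Compute $S_0,\dots,S_{4\delta-1}$ by evaluating \eqref{eq:extend} modulo $t^{4\delta}$ and $\fa^{4\delta d}$\\
\nl Keep the rows and columns of the $S_j$ that belong to $X_{2\delta}$ and $Y_{2\delta}$
}
\end{algorithm}

\begin{theorem}[Block halving]\label{thm:main}
Let $R$ be a commutative ring and let $H\in R[\lambda_1,\dots,\lambda_{k-1}]^{n\times n}$ have total degree at most $d$, where $d\ge1$. Suppose that $H(0)$ is a companion matrix. Then $\det(\mu I-H(\lambda))$ can be computed without divisions or tests, using
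\[
O\bigl(n^\omega\MM(d)\bigr)\ \text{ operations if }k=2,\qquad
\Ot\bigl(n^kd^{k-1}\bigr)\ \text{ operations if }k\ge3.
\]
\end{theorem}
\begin{proof}
We claim that pass $\delta$ of the loop starts with the exact moments $S_0,\dots,S_{2\delta-1}$ of level $\delta$. This holds for $\delta=1$. If it holds for some $\delta<n$, then \eqref{eq:extend} gives $S_j$ modulo $\fa^{4\delta d}$ for all $j<4\delta$. Since $\deg S_j\le jd<4\delta d$, these truncations are exact. The last step extracts the moments of level $2\delta$, which proves the claim.

In the final pass we obtain $\det(I-tH)$ modulo $\fa^{4nd}$. This is exact too, because its degree in $\lambda$ is at most $nd$. Reversing the coefficients in $t$ gives $\det(\mu I-H)$.

By Lemma~\ref{lem:toep} and \eqref{eq:cost}, the total cost is
\[
O\Bigl(\sum_{\delta=1,2,4,\dots,n}(n/\delta)^\omega\,\MM(\delta^kd^{k-1})\Bigr).
\]
For $k=2$ we have $\MM(\delta^2d)=O(\MM(\delta^2)\MM(d))$, and $\sum_\delta\delta^{-\omega}\MM(\delta^2)$ is bounded since $\omega>2$. For $k\ge3\ge\omega$, every term is $\Ot(n^kd^{k-1})$.
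\end{proof}

For $k=2$ this is the bound \eqref{eq:cost} for multiplying $H$ by itself. For $k\ge3$ it is quasi-linear in the number of coefficients of the result. Over a field, the companion form is only a choice of basis.

\begin{corollary}[Simple eigenvalues at a shift]\label{cor:shift}
Let $K$ be a field and let $H\in K[\lambda_1,\dots,\lambda_{k-1}]^{n\times n}$ have total degree at most $d$, where $d\ge1$. Suppose that a point $\sigma\in K^{k-1}$ is given at which $H(\sigma)$ is nonderogatory, for instance because its eigenvalues are simple. Then $\det(\mu I-H(\lambda))$ can be computed deterministically with $\Ot((n^\omega+n^k)d^{k-1})$ operations.
\end{corollary}
\begin{proof}
The Frobenius form of $H(\sigma)$ is a companion matrix. It can be computed deterministically, together with a similarity transformation, with $\Ot(n^\omega)$ operations \cite{St01}. Apply this transformation to $H(\sigma+\lambda)$, use Theorem~\ref{thm:main}, and shift back.
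\end{proof}

\subsection{Determinants without divisions}
Every constant matrix lies on a line through a companion matrix. The two-parameter case therefore has a consequence that needs no assumption on the input.

\begin{theorem}[Division-free characteristic polynomial]\label{thm:ring}
The characteristic polynomial, the determinant and the adjugate of an $n\times n$ matrix over any commutative ring can be computed with $O(n^\omega)$ additions, subtractions and multiplications.
\end{theorem}
\begin{proof}
Let $A$ be the matrix and let $Z_0$ be the downshift of order $n$. Apply Theorem~\ref{thm:main} to $H(\lambda)=Z_0+\lambda(A-Z_0)$. Setting $\lambda=1$ in the resulting polynomial takes $O(n^2)$ additions and gives $\det(\mu I-A)$. The entries of $\adj A$ are the partial derivatives of $\det A$. By the theorem of Baur and Strassen \cite{BS}, a division-free straight-line program for a polynomial yields one for all its first partial derivatives that is longer by at most a constant factor.
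\end{proof}

\section{Arbitrary polynomial and integer matrices}\label{sec:general}
The homotopy of Theorem~\ref{thm:ring} is too expensive when the matrix already depends on $\lambda$, since it adds a variable. We use random blocks instead, and replace power series by Chinese remaindering. The Toeplitz matrices may now be singular at every point.

\subsection{Random blocks}
The first lemma is a form of the known degree bound for generic block Krylov sequences \cite{KV}. We include a short proof.

\begin{lemma}[Generic Krylov spaces]\label{lem:krylov}
Let $F$ be a field, let $H\in F^{n\times n}$, and let $Y=[y_1,\dots,y_m]$ be an $n\times m$ matrix of indeterminates. If $m\delta>n$, then the column space $\mathcal{V}$ of $[Y,HY,\dots,H^{\delta-1}Y]$ over $F(Y)$ is invariant under $H$.
\end{lemma}
\begin{proof}
The $m\delta$ columns are linearly dependent. Thus $\sum_iq_i(H)y_i=0$ for polynomials $q_i$ over $F(Y)$ of degree less than $\delta$, where we may assume $q_1\ne0$. Let $\partial$ be the derivative with respect to entry $a$ of $y_1$. Then
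\[
q_1(H)e_a=-\sum_i(\partial q_i)(H)y_i\in\mathcal{V}.
\]
Hence $\mathcal{V}$ contains the range of $q_1(H)$. Write $x^\delta=q_1g+r$ with $\deg r<\delta$. Then $H^\delta y_i=q_1(H)g(H)y_i+r(H)y_i\in\mathcal{V}$ for every $i$.
\end{proof}

The second lemma is the standard reconstruction of a matrix fraction.

\begin{lemma}[Extension over a field]\label{lem:pade}
Let $H\in F^{n\times n}$ and $X,Y\in F^{n\times m}$. Suppose that the column space of $[Y,\dots,H^{\delta-1}Y]$ is invariant under $H$, and that of $[X,\dots,(H^T)^{\delta-1}X]$ under $H^T$. Then the moments $S_j=X^TH^jY$ with $j\le4\delta$ can be computed from those with $j\le2\delta$ with $\Ot(m^\omega\delta)$ operations.
\end{lemma}
\begin{proof}
Invariance gives a relation of the form \eqref{eq:rel}, and a similar one for $Y$. As before, there are polynomial matrices of degree at most $\delta$ with
\[
D_lS=N_l,\qquad SD_r=N_r,\qquad D_l(0)=D_r(0)=I.
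\]
Consider the module of polynomial vectors $\left[\begin{smallmatrix}u\\v\end{smallmatrix}\right]$ with $Su\equiv v\pmod{t^{2\delta+1}}$. A column reduced basis of it can be computed with $\Ot(m^\omega\delta)$ operations \cite{GJV}. Every element of degree at most $\delta$ is a polynomial combination of basis columns of degree at most $\delta$. This applies to the columns of $\left[\begin{smallmatrix}D_r\\N_r\end{smallmatrix}\right]$.

We can therefore select $m$ basis columns $\left[\begin{smallmatrix}D\\N\end{smallmatrix}\right]$ of degree at most $\delta$ with $D(0)$ invertible. The matrix $N_lD-D_lN=D_l(SD-N)$ has degree at most $2\delta$ and is divisible by $t^{2\delta+1}$, so it is zero. Hence $S=ND^{-1}$, and we expand this fraction.
\end{proof}

\subsection{The characteristic polynomial}
With random blocks, block halving ends with the minimal polynomial. We then recover the multiplicities from one modular image by Hensel lifting, following an idea of Storjohann that is also used in \cite{KV}.

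\begin{theorem}[Arbitrary matrices]\label{thm:general}
Let $d\ge1$. There are Monte Carlo algorithms that compute $\det(\mu I-H)$ at the following costs.
\begin{enumerate}
\item[\rm(a)] For $H\in K[\lambda]^{n\times n}$ of degree at most $d$ in one variable, $\Ot(n^\omega d)$ operations in $K$. Here $K$ is a field of characteristic zero, or a finite field of characteristic $p$ in which a $p$th root counts as one operation.
\item[\rm(b)] For $H\in\ZZ^{n\times n}$ with entries of at most $d$ bits, $\Ot(n^\omega d)$ bit operations.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $R$ be $K[\lambda]$ or $\ZZ$. The \emph{size} of an element is its degree or its bit length. A \emph{prime} is a polynomial $\lambda-\xi$ with $\xi\in K$, or a prime number greater than $n$. Pad $H$ with zeros so that $n\ge2$ is a power of two. In case (b), increase $d$ so that $d\ge\log_2n$. If $K$ is too small for the random choices below, pass to an extension of degree $O(\log(nd))$. These changes cost logarithmic factors only.

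Let $\chi$ and $f$ be the characteristic and minimal polynomials of $H$. The eigenvalues of $H$ have degree at most $d$ at $\lambda=\infty$ in case (a), and modulus $2^{O(d)}$ in case (b). Hence every monic factor of $\chi$ in $R[\mu]$, including $f$, has coefficients of size $O(nd)$.

\emph{Random choices.} Let $X,Y$ be $n\times n$ matrices. For $m=n,n/2,\dots,1$ we use their first $m$ columns as blocks, and we now set $\delta=2n/m$. Call a prime $\pi$ \emph{good} if the following hold modulo $\pi$:
\begin{enumerate}
\item[(i)] the hypotheses of Lemma~\ref{lem:pade} are satisfied for every $m$;
\item[(ii)] the Hankel matrix $(S_{a+b})_{0\le a,b<\deg f}$ of the moments for $m=1$ is nonsingular;
\item[(iii)] the distinct monic irreducible factors of $\chi$ remain pairwise coprime.
\end{enumerate}

First regard the entries of $X$ and $Y$ as indeterminates. For each Krylov matrix in (i), choose a nonzero minor of maximal order. By Lemma~\ref{lem:krylov}, one further Krylov block does not increase the rank. The same is then true in every specialization in which the chosen minor is nonzero.

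The determinant in (ii) is a nonzero polynomial. Indeed, over the fraction field of $R$ there is a vector $y$ whose annihilator is $f$. There is then an $x$ such that $x^TH^jy$ is zero for $j<\deg f-1$ and one for $j=\deg f-1$.

Let $\Theta(X,Y)$ be the product of the chosen minors, this determinant, and the pairwise resultants of the factors in (iii). It is nonzero and has degree $O(n\log n)$ in $X,Y$. Choose the entries of $X,Y$ at random from $Cn^2$ elements of $K$, or from $\{1,\dots,Cn^2\}$, where $C$ is a large constant. By the Schwartz--Zippel lemma, $\Theta(X,Y)\ne0$ except with probability $O(1/C)$. This element of $R$ has size $O(n^2d\log n)$, and every prime that does not divide it is good.

We need $O(nd)$ distinct primes. We draw them at random from a pool whose cardinality is a sufficiently large polynomial in $nd$; in case (b) they have $O(\log(nd))$ bits. By a union bound they are all good, except with arbitrarily small probability. Assume this from now on.

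\emph{Block halving.} At block size $m$ we maintain the exact moments $S_0,\dots,S_{2\delta}$. For $m=n$ these require $O(1)$ matrix products over $R$. The moments $S_0,\dots,S_{4\delta}$ have entries of size $O(\delta d)$, so they are determined by their images modulo $O(\delta d)$ primes. Reduce the known moments modulo these primes, extend each image by Lemma~\ref{lem:pade}, and reconstruct by Chinese remaindering. The leading submatrices of order $m/2$ are the data for the next block size.

The extensions cost $\Ot(\delta d\cdot m^\omega\delta)=\Ot(n^2m^{\omega-2}d)$. Reduction and reconstruction of the $O(m^2\delta)$ entries cost $\Ot(n^2d)$. The sum over all $m$ is $\Ot(n^\omega d)$.

At $m=1$, condition (ii) shows that the minimal polynomial of the moment sequence modulo $\pi$ is $f\bmod\pi$. Compute it by the fast Berlekamp--Massey algorithm for $O(nd)$ primes, and reconstruct $f$. This costs $\Ot(n^2d)$.

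\emph{Multiplicities.} Write $\chi=\prod_l\phi_l^{a_l}$ and $f=\prod_l\phi_l^{b_l}$, with distinct monic irreducible $\phi_l$ and $1\le b_l\le a_l$. For a reduced fraction $\rho=a/b$, let $f_\rho$ be the product of the $\phi_l^{b_l}$ with $a_l/b_l=\rho$. Then $f_\rho$ is a $b$th power, and
\[
f=\prod_\rho f_\rho,\qquad \chi=\prod_\rho f_\rho^{\,\rho}.
\]
Fix a good prime $\pi$ and compute $\chi\bmod\pi$ by Theorem~\ref{thm:ring}. By (iii), the roots of $f_\rho\bmod\pi$ are exactly the roots whose multiplicities in $\chi\bmod\pi$ and $f\bmod\pi$ have ratio $\rho$. The squarefree decompositions of these two polynomials have $O(\sqrt n)$ nonconstant parts each. Their pairwise greatest common divisors thus give all $\rho$ and all $f_\rho\bmod\pi$ at cost $\Ot(n^2)$.

These factors of $f\bmod\pi$ are monic and pairwise coprime. Hensel lifting modulo $\pi^{O(nd)}$ recovers the $f_\rho$ at cost $\Ot(n^2d)$ \cite[Section~15.5]{vzGG}. In case (a) with characteristic $p$, remove the factors $p$ from $b$ by taking $p$th roots of coefficients and dividing exponents by $p$. What remains of $b$ is a unit modulo $\pi$. We extract the remaining root by Newton's iteration on the reversed polynomial, whose constant term is one, with coefficients modulo $\pi^{O(nd)}$. These steps and the final product cost $\Ot(n^2d)$.
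\end{proof}

\begin{corollary}[Two-parameter determinant]\label{cor:pencil}
Let $K$ be as in Theorem~\ref{thm:general}. For arbitrary $B_1,B_2,B_3\in K^{n\times n}$, a Monte Carlo algorithm computes all coefficients of \eqref{eq:det} with $\Ot(n^\omega)$ operations.
\end{corollary}
\begin{proof}
Let $B(\lambda,\mu)$ be the pencil. Choose $(\lambda_0,\mu_0)$ at random, in an extension of $K$ if necessary, and set $B_0=B(\lambda_0,\mu_0)$. If $B_0$ is singular, return zero; this is wrong only with small probability. Otherwise
\[
\det B(\lambda_0+t\lambda,\mu_0+t)=\det B_0\cdot\det(I-tH(\lambda)),\qquad H(\lambda)=-B_0^{-1}(\lambda B_2+B_3).
\]
Compute the right-hand side by Theorem~\ref{thm:general}. Its coefficient of $t^j\lambda^a$ is the Taylor coefficient of order $(a,j-a)$ of \eqref{eq:det} at $(\lambda_0,\mu_0)$. Shifting back costs $\Ot(n^2)$.
\end{proof}

\section{Specializations to eigenvalue problems}\label{sec:spec}
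In this section the matrices are complex, and we count exact arithmetic operations in $\CC$.

\subsection{Derivatives of the nonlinearization}\label{sec:der}
Methods such as the infinite Arnoldi method need many derivatives of $g_i$ at one shift. The recursion in \cite[Section~3.1]{RJ} solves a bordered system of order $n+1$ for each branch and each derivative. For $q$ derivatives of all branches, this amounts to $nq$ systems.

\begin{corollary}[All branches]\label{cor:der}
Suppose that $B_3$ is invertible, and that \eqref{eq:2epb} with $\lambda=\sigma$ has $n$ distinct eigenvalues $\mu_1,\dots,\mu_n$, which are given. Then the first $q$ Taylor coefficients at $\sigma$ of all of $g_1,\dots,g_n$ can be computed deterministically with $\Ot(n^\omega+nq)$ operations.
\end{corollary}
\begin{proof}
Apply Corollary~\ref{cor:shift} to $H=-B_3^{-1}(B_1+\lambda B_2)$. The resulting polynomial equals $\prod_i(\mu-g_i(\lambda))$ over $\CC[[\lambda-\sigma]]$. Hensel lifting of the factorization $\prod_i(\mu-\mu_i)$ to order $q$ costs $\Ot(nq)$ operations \cite[Section~15.5]{vzGG}.
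\end{proof}

\subsection{Tensor products of eigenvectors}
Where $\det(\mu I-H(\lambda))$ vanishes, the nonzero rows of the adjugate are left eigenvectors. The recurrences $D_\delta$ also give a fast transform for tensor products of such rows.

\begin{lemma}[Adjugate transform]\label{lem:transform}
Let $H_1,\dots,H_k$ be $n\times n$ matrices of degree at most one in $\lambda=(\lambda_1,\dots,\lambda_{k-1})$, each satisfying \eqref{eq:comp}. Consider the linear map that sends $\mathbf{b}\in\CC^{n^k}$ to the coefficients of the polynomial
\[
\Bigl(\bigotimes_{i=1}^ke_{n-1}^T\adj(\mu I-H_i(\lambda))\Bigr)\mathbf{b}.
\]
This map and its transpose can be applied with $O(n^{k+\omega-2})$ operations.
\end{lemma}
\begin{proof}
After reversing coefficients we may replace $\mu I-H_i$ by $I-tH_i$. Padding each $H_i$ as in \eqref{eq:pad}, and $\mathbf{b}$ with zeros, then leaves the polynomial unchanged. So let $n$ be a power of two.

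Let $D_{i,\delta}$ be the matrix \eqref{eq:P} for $H_i$. Algorithm~\ref{alg:halving} and Lemma~\ref{lem:toep} provide it modulo $\fa^{2k\delta}$, at cost $O(m^\omega\MM(\delta^k))$ per level. Define the vectors of length $m^k$
\[
G_\delta=\Bigl(\bigotimes_iX_\delta^T(I-tH_i)^{-1}\Bigr)\mathbf{b},\qquad
Q_\delta=\Bigl(\bigotimes_iD_{i,\delta}\Bigr)G_\delta.
\]
By Lemma~\ref{lem:rec}, $Q_\delta$ has degree less than $k\delta$ in $t$, $Q_1=\mathbf{b}$, and $Q_n$ is the required polynomial.

Suppose that $Q_\delta$ is known modulo $\fa^{2k\delta}$. Applying the $D_{i,\delta}^{-1}$ gives $G_\delta$ modulo $t^{2k\delta}$ and $\fa^{2k\delta}$. The coefficient of $t^j$ in $G_\delta$ has degree at most $j$ in $\lambda$, so we know $G_\delta\bmod t^{2k\delta}$ exactly. Its subvector $G_{2\delta}\bmod t^{2k\delta}$, multiplied by the $D_{i,2\delta}$, gives $Q_{2\delta}$ modulo $\fa^{4k\delta}$. At the end $Q_n$ is exact, since its degree in $\lambda$ is less than $kn$.

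Applying one Kronecker factor is a product of an $m\times m$ matrix with an $m\times m^{k-1}$ matrix. The total cost is therefore
\[
O\Bigl(\sum_\delta(n/\delta)^{k+\omega-2}\MM(\delta^k)\Bigr)=O(n^{k+\omega-2}).
\]
Applying the transpose to a vector means taking the gradient, with respect to $\mathbf{b}$, of a linear combination of the outputs. By \cite{BS}, this has the same cost up to a constant.
\end{proof}

\subsection{Linear systems with operator determinants}\label{sec:delta}
We now factor the inverse of an operator determinant into two adjugate transforms and a multilevel Hankel matrix. The starting point is the classical eigenvector expansion \cite{At}.

\begin{theorem}[Solves after precomputation]\label{thm:solve}
Suppose that $\Delta_0$ is nonsingular and that \eqref{eq:mep} has $n^k$ distinct eigenvalues. Let $\Delta=c_0\Delta_0+\dots+c_k\Delta_k$ be nonsingular. Then there is a table of $O(n^k)$ numbers with which every system $\Delta\mathbf{u}=\mathbf{b}$ can be solved in $O(n^{k+\omega-2})$ operations. Given the eigenvalues, the table can be computed with $O(n^{2k})$ operations, using generic choices of coordinates and auxiliary vectors.
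\end{theorem}
\begin{proof}
\emph{Normalization.} Let $p_i=\det W_i$ and $J=\det(\partial p_i/\partial z_j)$. The forms $\det(\sum_{j\ge1}z_jA_{ij})$ have no common zero $z\ne0$, since the tensor product of corresponding null vectors would lie in the kernel of $\Delta_0$. In particular, none of these forms vanishes identically. By B\'ezout's theorem, all $n^k$ eigenvalues are simple intersections, so $J\ne0$ at each of them. Each $p_i$ is squarefree, because a repeated factor would meet the other $k-1$ hypersurfaces at an eigenvalue with $J=0$.

A generic line thus meets each hypersurface $p_i=0$ in $n$ distinct points. Make a generic affine change of the parameters, which preserves the span of the $\Delta_j$, and write $z=(\lambda,\mu)$. Multiply equation $i$ by $A_{ik}^{-1}$. Then $W_i=\mu I-H_i(\lambda)$, where $H_i(0)$ has simple eigenvalues. The corresponding transformation of $\mathbf{b}$ is a Kronecker product and costs $O(n^{k+\omega-2})$.

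\emph{Factorization.} For vectors $u_i,v_i$, define
\[
\mathbf{x}(z)=\bigotimes_i\adj W_i(z)\,u_i,\qquad
\mathbf{w}(z)^T=\bigotimes_iv_i^T\adj W_i(z),\qquad
s_i(z)=v_i^T\adj W_i(z)\,u_i.
\]
We have $\partial p_i/\partial z_j=\operatorname{tr}((\adj W_i)A_{ij})$. At an eigenvalue these derivatives do not all vanish, so $\adj W_i$ has rank one. Hence generic $u_i$ and $v_i$ are cyclic for $H_i(0)$ and $H_i(0)^T$, respectively, and satisfy $s_i\ne0$ at all eigenvalues. Rank one also gives
\[
(\adj W_i)A_{ij}(\adj W_i)=\frac{\partial p_i}{\partial z_j}\adj W_i.
\]
Consequently $\mathbf{w}(z)^T\Delta_0\mathbf{x}(z)=(Js_1\cdots s_k)(z)\ne0$ at every eigenvalue $z$.

For distinct eigenvalues $z,z'$ we have $\mathbf{w}(z)^T\Delta_0\mathbf{x}(z')=0$. This follows from $\Delta_j\mathbf{x}(z')=z_j'\Delta_0\mathbf{x}(z')$ and $\mathbf{w}(z)^T\Delta_j=z_j\mathbf{w}(z)^T\Delta_0$. The two families of vectors are therefore bases, and they diagonalize $\Delta$. With $\ell(z)=c_0+\sum_{j\ge1}c_jz_j$ we obtain
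\[
\Delta^{-1}=\sum_z\frac{\mathbf{x}(z)\mathbf{w}(z)^T}{(\ell Js_1\cdots s_k)(z)},
\]
where the sum is over the eigenvalues. Expand $\mathbf{x}(z)=\sum_\alpha\mathbf{x}_\alpha z^\alpha$ and $\mathbf{w}(z)=\sum_\beta\mathbf{w}_\beta z^\beta$. Then
\begin{equation}\label{eq:hankel}
\Delta^{-1}=\sum_{\alpha,\beta}\mathbf{x}_\alpha h_{\alpha+\beta}\mathbf{w}_\beta^T,\qquad
h_\gamma=\sum_z\frac{z^\gamma}{(\ell Js_1\cdots s_k)(z)},\quad|\gamma|<2kn.
\end{equation}

\emph{Cost.} Let $y$ solve $v_i^TH_i(0)^jy=0$ for $j<n-1$ and $v_i^TH_i(0)^{n-1}y=1$. In the Krylov basis generated by $y$, the matrix $H_i(0)$ is a companion matrix and $v_i^T$ becomes $e_{n-1}^T$. This basis costs $\Ot(n^\omega)$ operations \cite{KG}. We compute the analogous basis for $H_i(0)^T$ and $u_i$. The table holds the normalizing matrices, these bases and the $h_\gamma$.

Lemma~\ref{lem:transform} now gives all $\mathbf{w}_\beta^T\mathbf{b}$. The sums over $\beta$ in \eqref{eq:hankel} are coefficients of one product of $k$-variate polynomials of degree $O(n)$, which costs $O(\MM(n^k))$. The sum over $\alpha$ is the transposed transform for the matrices $H_i^T$. This proves the bound for a solve.

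Finally, $s_i=\det(W_i+u_iv_i^T)-p_i$. In the first of the two bases, the rank-one term changes only the last column. Hence Theorem~\ref{thm:main} gives both $p_i$ and $s_i$. Each eigenvalue then contributes to all $h_\gamma$ at cost $O(n^k)$.
\end{proof}

For three parameters the eigenvalues are not needed. We use the nonlinearization of two of the equations, computed modulo their resultant.

\begin{theorem}[Three parameters]\label{thm:three}
There is a nonempty Zariski open set of $n\times n$ matrices $A_j,B_j,C_j$ on which every system
\[
\Delta\mathbf{u}=\mathbf{b},\qquad
\Delta=\begin{vmatrix}A_1&A_2&A_3\\B_1&B_2&B_3\\C_1&C_2&C_3\end{vmatrix}_\otimes,
\]
can be solved deterministically with $\Ot(n^{\omega+1})$ rational operations and zero tests, including all precomputation.
\end{theorem}
\begin{proof}
Let $n\ge2$. Multiply the rows by $A_3^{-1}$, $B_3^{-1}$ and $C_3^{-1}$. The three pencils $A_1+\lambda A_2+\mu A_3$, etc., then take the form $\mu I-H_i(\lambda)$. Let $\chi_i(\lambda,\mu)$ be their determinants and let $r(\lambda)=\operatorname{Res}_\mu(\chi_1,\chi_2)$. Consider the three-parameter problem in $z=(\lambda,\nu,\mu)$ given by
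\[
W_1=\mu I-H_1(\lambda),\qquad W_2=\mu I-H_2(\lambda),\qquad W_3=(\mu-\nu)I-H_3(\lambda).
\]
Its operator determinant for $\nu$ is the normalized $\Delta$, so $\ell=\nu$. Let every $u_i$ and $v_i$ be the vector of ones.

We require the following: $A_3,B_3,C_3,\Delta$ and $\Delta_0$ are nonsingular; $r$ has $n^2$ simple roots; $\chi_3(\lambda,\cdot)$ has simple roots whenever $r(\lambda)=0$; the $u_i,v_i$ are cyclic as above; and the $s_i$ do not vanish at the eigenvalues. These conditions are expressed by the nonvanishing of determinants, discriminants and resultants. They hold for diagonal matrices with generic entries, so they define a nonempty open set. On this set there are $n^3$ distinct eigenvalues, and \eqref{eq:hankel} applies without a change of parameters. The polynomials $\chi_i$ and $s_i$ cost $\Ot(n^\omega)$, so it remains to compute the Hankel entries.

We carry out the Hankel product in the coordinates $(\lambda,\mu,\tau)$, where $\tau=\mu-\nu$. Converting a polynomial of degree $O(n)$ takes $O(n^2)$ univariate Taylor shifts. This costs $\Ot(n^3)$, and so does the transposed conversion. In these coordinates
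\[
J=J_{12}\cdot\partial_\tau\chi_3(\lambda,\tau),\qquad
J_{12}=\partial_\lambda\chi_1\,\partial_\mu\chi_2-\partial_\mu\chi_1\,\partial_\lambda\chi_2 .
\]

Let $\mathcal{A}=\CC[\lambda]/(r)$, in which an operation costs $\Ot(n^2)$. The resultant $r$ and the first subresultant of $\chi_1,\chi_2$ cost $\Ot(n^3)$ \cite{Re}. Since $r$ is squarefree, the greatest common divisor of $\chi_1(\lambda,\cdot)$ and $\chi_2(\lambda,\cdot)$ has degree one at every root of $r$. The first subresultant therefore yields an element $g\in\mathcal{A}$ such that $\mu=g(\lambda)$ at all eigenvalues.

Substitute $\mu=g$ in $(\mu-\tau)J_{12}s_1s_2s_3$, which takes $\Ot(n)$ operations in $\mathcal{A}$. The result is a unit modulo $r(\lambda)$ and $\chi_3(\lambda,\tau)$. Inversion modulo a radical triangular set in two variables has quasi-linear cost \cite{DMSX}. We thus obtain its inverse $\theta\in\mathcal{A}[\tau]$, of degree less than $n$, with $\Ot(n^3)$ operations. Expand
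\[
\frac{\theta}{\chi_3}=\sum_{c\ge0}\rho_c\,\tau^{-c-1},\qquad\rho_c\in\mathcal{A}.
\]
By partial fractions, $\rho_c$ is the sum of $\tau^c\theta/\partial_\tau\chi_3$ over the roots $\tau$ of $\chi_3$. The Hankel entries are therefore
\[
h_{abc}=\sum_{r(\lambda)=0}\lambda^ag(\lambda)^b\rho_c(\lambda),\qquad0\le a,b,c<6n.
\]

Write $g^b\bmod r=\sum_{j<n^2}G_{b,j}\lambda^j$. The numbers $L_{j,c}=\sum_{r(\lambda)=0}\lambda^j\rho_c(\lambda)$ are the coefficients of the expansion of $(\rho_cr'\bmod r)/r$ at infinity. Computing all $\rho_c$, all $G_{b,j}$, and all $L_{j,c}$ with $j<n^2+6n$ costs $\Ot(n^3)$. Splitting $j=j_0+nj_1$ gives
\[
h_{abc}=\sum_{j_0<n}\ \sum_{j_1<n}G_{b,\,j_0+nj_1}\,L_{a+j_0+nj_1,\,c}.
\]
The inner sum is a matrix product, and the outer sum is a correlation in $a$. All $h_{abc}$ thus come from one product of polynomial matrices of size $O(n)$ and degree $O(n)$, at cost $\Ot(n^{\omega+1})$.
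\end{proof}

With classical matrix multiplication, this is $\Ot(n^4)$. For comparison, triangularizing the two-parameter problem formed by two of the rows involves matrices of order $n^2$, and takes on the order of $n^6$ operations.

\section{Conclusions and outlook}
In exact arithmetic, the polynomial that defines the nonlinearization of a two-parameter eigenvalue problem costs about as much as one matrix product. Randomization is used only when no suitable shift is known. The reason for the low cost is that a recurrence of low precision suffices to double the number of exact moments. The same observation gives the exponent $\omega$ for division-free determinants and, with randomization, for characteristic polynomials of polynomial and integer matrices.

We have not analyzed rounding errors, and we report no experiments. Moments and monomial coefficients are often ill conditioned, so a floating-point version would probably need other bases.

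Two algebraic questions also remain. We do not know whether the bounds of Theorem~\ref{thm:general} can be attained deterministically for all matrices. For $k\ge4$, we have not brought the precomputation in Theorem~\ref{thm:solve} down to the cost of a solve. By \eqref{eq:hankel}, the remaining task is to compute weighted power sums over the roots of a system of scalar polynomials.

\begin{thebibliography}{99}
\bibitem{At} F.~V. Atkinson, \emph{Multiparameter Eigenvalue Problems}, Academic Press, 1972.
\bibitem{BS} W. Baur and V. Strassen, The complexity of partial derivatives, \emph{Theoret. Comput. Sci.} 22 (1983), 317--330.
\bibitem{CK} D.~G. Cantor and E. Kaltofen, On fast multiplication of polynomials over arbitrary algebras, \emph{Acta Inform.} 28 (1991), 693--701.
\bibitem{Co} D. Coppersmith, Solving homogeneous linear equations over GF(2) via block Wiedemann algorithm, \emph{Math. Comp.} 62 (1994), 333--350.
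\bibitem{DMSX} X. Dahan, M. Moreno Maza, \'E. Schost and Y. Xie, On the complexity of the D5 principle, in \emph{Proc. Transgressive Computing}, 2006.
\bibitem{vzGG} J. von zur Gathen and J. Gerhard, \emph{Modern Computer Algebra}, 3rd ed., Cambridge University Press, 2013.
\bibitem{GJV} P. Giorgi, C.-P. Jeannerod and G. Villard, On the complexity of polynomial matrix computations, in \emph{Proc. ISSAC}, 2003.
\bibitem{GT} E. Graf and A. Townsend, A contour method for multiparameter eigenvalue problems, arXiv:2609.24943, 2026.
\bibitem{HMMP} M.~E. Hochstenbach, K. Meerbergen, E. Mengi and B. Plestenjak, Subspace methods for three-parameter eigenvalue problems, \emph{Numer. Linear Algebra Appl.} 26 (2019), e2240.
\bibitem{Ka} E. Kaltofen, On computing determinants of matrices without divisions, in \emph{Proc. ISSAC}, 1992.
\bibitem{KV} E. Kaltofen and G. Villard, On the complexity of computing determinants, \emph{Comput. Complexity} 13 (2004), 91--130.
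\bibitem{KG} W. Keller-Gehrig, Fast algorithms for the characteristic polynomial, \emph{Theoret. Comput. Sci.} 36 (1985), 309--317.
\bibitem{KL} Y. Kinoshita and B. Li, Power series composition in near-linear time, in \emph{Proc. FOCS}, 2024.
\bibitem{MP} K. Meerbergen and B. Plestenjak, A Sylvester--Arnoldi type method for the generalized eigenvalue problem with two-by-two operator determinants, \emph{Numer. Linear Algebra Appl.} 22 (2015), 1131--1146.
\bibitem{NP} V. Neiger and C. Pernet, Deterministic computation of the characteristic polynomial in the time of matrix multiplication, \emph{J. Complexity} 67 (2021), 101572.
\bibitem{Pan} V.~Y. Pan, \emph{Structured Matrices and Polynomials: Unified Superfast Algorithms}, Birkh\"auser, 2001.
\bibitem{Re} D. Reischert, Asymptotically fast computation of subresultants, in \emph{Proc. ISSAC}, 1997.
\bibitem{RJ} E. Ringh and E. Jarlebring, Nonlinearizing two-parameter eigenvalue problems, arXiv:1907.00913, 2019.
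\bibitem{RDYL} J.~I. Rodriguez, J.-H. Du, Y. You and L.-H. Lim, Fiber product homotopy method for multiparameter eigenvalue problems, arXiv:1806.10578.
\bibitem{St01} A. Storjohann, Deterministic computation of the Frobenius form, in \emph{Proc. FOCS}, 2001.
\bibitem{St03} A. Storjohann, High-order lifting and integrality certification, \emph{J. Symbolic Comput.} 36 (2003), 613--648.
\bibitem{St05} A. Storjohann, The shifted number system for fast linear algebra on integer matrices, \emph{J. Complexity} 21 (2005), 609--650.
\bibitem{Str} V. Strassen, Vermeidung von Divisionen, \emph{J. Reine Angew. Math.} 264 (1973), 184--202.
\end{thebibliography}

\end{document}
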